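# Growing Trembles: Square-Root Regret for Independent Learners in Mean Field Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean field games with strategic complementarities (MFG-SC) on finite, totally ordered state and action spaces. The agents learn independently: each sees only her own states, actions and rewards, with no simulator and no communication. We give an algorithm in which the probability of trying a lower action can only grow.

First consider an infinite population that starts in the highest state, and whose agents observe their own regenerations from a full-support distribution. In every such MFG-SC, an agent's cumulative exploitability over $T$ periods is $\tilde O(\sqrt T)$ with high probability. This needs no regularization, contraction, uniqueness or continuity, and the exponent is optimal.

Next consider $N$ agents on a single trajectory with an arbitrary start. Under Lipschitz, population-stability and covering assumptions that allow several equilibria, the expected average exploitability is $\tilde O(T^{-1/2}+N^{-1/2})$. If rewards also increase with the mean field, then for large $T$ and $N$ the agents obtain at least the value of the best strict equilibrium, up to an error of the same order.

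## 1 Introduction

A game has *strategic complementarities* when higher play by others makes higher play more attractive. Technology adoption and investment in security or reputation are typical cases. Such games often have several equilibria. The contraction arguments behind most learning guarantees for mean field games (MFG) force uniqueness, so they cannot cover this class.

Lee, Rengarajan, Kalathil and Shakkottai (2021) proposed to use monotonicity in place of contraction, and to learn from the running system without a simulator. Their online algorithm pools the samples of all agents and broadcasts one strategy. Unless a contraction is assumed, their sample bounds contain a factor exponential in an iteration count that is not quantified. Independent learning appears only as an experimental baseline, where it misses the equilibrium.

We ask whether the agents can reach equilibrium on their own, and at what cost. The difficulty is exploration. Monotone arguments need the population to move in one direction, while an ordinary learner tries an action and then retreats from it. Exploring at a constant rate avoids the retreat, but costs order $T^{2/3}$ even in a bandit problem. We show that exploration can be made monotone while keeping the single-agent rate $\sqrt T$.

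**Main Contributions:** Throughout, states and actions are finite and totally ordered, and agents know the orders.

(i) We introduce the *Growing Trembles* (GT) algorithm. An agent starts at her highest action and trembles downward with small probability. She enlarges a tremble once it is certified to be cheap, and lowers her action once it is certified to be suboptimal. Complementarities keep both certificates valid forever.

(ii) In an infinite population with observed full-support regeneration, started in the highest state, GT has cumulative exploitability $\tilde O(\sqrt T)$ in every MFG-SC (Theorem 1). This holds even against a deviator who knows the model and all future mean fields. An $\bar\epsilon$-approximate equilibrium therefore takes $\tilde O(\bar\epsilon^{-2})$ periods. The bounds are polynomial in all parameters, and no independent algorithm has a better regret exponent.

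(iii) For $N$ agents, with no regeneration and any initial states, the expected average exploitability is $\tilde O(T^{-1/2}+N^{-1/2})$ (Theorem 2). Here we assume a Lipschitz model, a finite covering time, and stability of the population under *fixed* strategies. The Lipschitz constant of the rewards may be arbitrarily large.

(iv) In the setting of (iii), suppose that rewards increase with the mean field. For large $T$ and $N$, the agents then do as well as in any strict equilibrium, up to the same order (Theorem 3).

The bounds in (ii) and (iii) also hold for the trembling-hand games of Lee et al. (2021), uniformly in the tremble probability.

**Related Work:** Monotone adjustment from an extreme point goes back to Topkis (1979) and Milgrom and Roberts (1990). Adlakha and Johari (2013) developed it for MFG-SC with a known model, and Dianetti et al. (2021) for diffusions. Benaïm and Faure (2012) prove asymptotic convergence of stochastic fictitious play in supermodular games.

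Computing equilibria of general stationary MFGs is PPAD-hard (Yardim et al., 2024), and most learning results assume a contraction, following Guo et al. (2019). The closest work on independent learning is Yardim et al. (2023). They obtain finite-sample bounds with an $O(N^{-1/2})$ error for games regularized strongly enough to be contractive, and leave the unregularized case open. Zeng et al. (2025) allow several equilibria in a class of "herding" games. Their method uses $\tilde O(\bar\epsilon^{-4})$ samples, drawn at mean fields chosen by the algorithm. Other results for independent learners give asymptotic convergence to subjective equilibria (Yongacoglu et al., 2022), give coarse correlated equilibria (Etesami, 2026), or use a potential (Jordan and Kamgarpour, 2026). We know of no earlier finite-time guarantee for independent learners in MFG-SC.

Several ingredients of GT are known. Elimination by upper and lower Q-values is from Even-Dar et al. (2006). Playing an action with probability inversely proportional to its gap is from Abe and Long (1999); see also Foster and Rakhlin (2020). Testing on many recent windows is used for rotting bandits (Seznec et al., 2019). Wu et al. (2022) show the value of forgetting old data in iterated elimination. Our contribution is to arrange these so that every strategy change is downward. Each learner then creates the kind of environment in which the others can learn quickly.

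## 2 Mean Field Games and Independent Learners

**Mean Field Games:** Let $\mathcal S=\{1,\dots,S\}$ and $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. For distributions, $\succeq$ is stochastic dominance and $\|\cdot\|$ is total variation distance. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithms and factors polynomial in the parameters of the game.

A *model* $M=(r,P)$ consists of mean rewards $r(s,a)\in[0,1]$ and a kernel $P(\cdot|s,a)$. Its tails are $F_j(s,a)=\sum_{s'\ge j}P(s'|s,a)$. Write $V_M$ and $Q_M$ for its optimal discounted values, and $V_{\mu,M}$ for the value of a strategy $\mu:\mathcal S\to\mathcal P(\mathcal A)$.

An MFG assigns a model $M(z)$ to every mean field $z\in\mathcal P(\mathcal S)$. We often write $z$ in place of $M(z)$. The state kernel under $\mu$ is $P_{\mu,z}$. Realized rewards may be random and lie in $[0,1]$. An algorithm is *independent* if each agent uses only her own observations and private randomness.

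**Strategic Complementarities:** A function $f(s,a)$ is supermodular if $f(s',a)-f(s,a)$ is non-decreasing in $a$ whenever $s'\ge s$. Call a model *supermodular* if

- $r$ is supermodular and non-decreasing in $s$;
- every $F_j$ is supermodular and non-decreasing in $(s,a)$.

Write $M\succeq M'$ if $r-r'$ is non-decreasing in $(s,a)$, and every $F_j-F'_j$ is non-negative and non-decreasing in $(s,a)$.

**Definition 1 (MFG-SC).** An MFG has strategic complementarities if every $M(z)$ is supermodular, and $z\succeq z'$ implies $M(z)\succeq M(z')$.

This is the definition of Lee et al. (2021), written for totally ordered spaces.

**MFG-SC Example - Technology Adoption:** Label states and actions by $0$ and $1$. The next state equals the action with probability $3/4$, and
$$r(s,a,z)=\tfrac12 s\,z(1)+\tfrac\gamma8(1-a).$$
The advantage of action $1$ is $\frac\gamma4(z(1)-\frac12)$. For $\gamma>0$ there are two strict equilibria, with $z(1)=1/4$ and $z(1)=3/4$. This game satisfies Assumption 2 below.

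**Equilibrium and Exploitability:** Agents may be regenerated with probability $\zeta$ per period, receiving a fresh state drawn from $\psi$. The McKean–Vlasov map is then
$$\Phi(z,\mu)=\zeta\psi+(1-\zeta)zP_{\mu,z}.$$
When $\zeta>0$, we regard the survival probability as included in $\gamma$. Counting rewards after regeneration as well would shift all Q-values by one constant, leaving the equilibria unchanged.

**Definition 2.** The *exploitability* of $\mu$ in $M$ is $\mathcal E(\mu,M)=\max_s[V_M(s)-V_{\mu,M}(s)]$. A pair $(\mu,z)$ is an $\bar\epsilon$-approximate mean field equilibrium ($\bar\epsilon$-MFE) if
$$\mathcal E(\mu,z)+\|z-\Phi(z,\mu)\|\le\bar\epsilon .$$
An MFE is a $0$-MFE.

**Trembling Hands:** Fix $0\le\epsilon\le1-1/A$. A trembling hand replaces the intended action by a uniform one with probability $\epsilon A/(A-1)$. As functions of the intended action, $r$ and $P$ become mixtures of the originals and their averages over actions. This preserves Definition 1 and the assumptions below.

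The MFEs of the new game in pure strategies are the trembling-hand-perfect equilibria (T-MFE) of Lee et al. (2021). Running GT on intended actions therefore bounds the loss against the best trembling-hand strategy, with constants independent of $\epsilon$.

## 3 Learning with Growing Trembles

**Monotone Structure:** Let $a_M(s)$ be the largest optimal action, and let $g_M(s,a)=V_M(s)-Q_M(s,a)$. The gains from moving up and from moving down are
$$u_M(s,a)=\max_{b\ge a}Q_M(s,b)-Q_M(s,a),\qquad d_M(s,a)=\max_{b\le a}Q_M(s,b)-Q_M(s,a).$$
The following lemma is essentially due to Adlakha and Johari (2013).

**Lemma 1.** *Over supermodular models, $V_M(s)$ is non-decreasing in $s$. Both $a_M(s)$ and $u_M(s,a)$ are non-decreasing in $s$ and $M$, and $d_M(s,a)$ is non-increasing in $s$ and $M$.*

Put $g_{\mu,M}(s)=\sum_a\mu(s,a)g_M(s,a)$ and $G(\mu,M)=\min\{1,\max_s g_{\mu,M}(s)\}$. Since $V_M-V_{\mu,M}=\sum_{n\ge0}\gamma^nP_\mu^n\,g_{\mu,M}$ and values lie in $[0,H]$,
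$$\max_s g_{\mu,M}(s)\le\mathcal E(\mu,M)\le H\,G(\mu,M).\tag{1}$$

A strategy is *monotone* if $\mu(s,\cdot)$ is stochastically non-decreasing in $s$. We write $\mu\succeq\mu'$ if $\mu(s,\cdot)\succeq\mu'(s,\cdot)$ for every $s$.

**The GT Algorithm:** An agent stores a main action $m(s)$ and tremble probabilities $p(s,a)$. In state $s$, her strategy plays each $a<m(s)$ with probability $p(s,a)$, and plays $m(s)$ otherwise.

The algorithm runs for $K$ rounds, and $\mu_k$ denotes the strategy of round $k$. A round supplies at most one sample $(s,a,R,s')$ for each state $s$. Sections 4 and 5 specify how samples are obtained. Given $\delta\in(0,1)$, $\kappa\in(0,1]$ and $\beta,v\ge0$, set
$$\iota=\log\frac{16S^2AK^2}{\delta},\qquad\Lambda=2\iota+v,\qquad\eta=\min\Big\{\frac1A,\ H^2\iota\sqrt{\frac{S\Lambda}{\kappa K}}\Big\}.$$

For a window $W$ of consecutive rounds, let $c(s,a)$ count the samples at $(s,a)$. Let $(\hat r,\hat P)$ be the empirical model, completed in any fixed way where $c=0$. Define
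$$b(s,a)=H\Big(\beta+\min\big\{1,10\sqrt{\Lambda/c(s,a)}\big\}\Big).$$
For $a\le m(s)$, let $Q^+$ and $Q^-$ be the solutions of
$$Q^\pm=\hat r\pm b+\gamma\hat PV^\pm,\qquad V^\pm(s)=\max_{a\le m(s)}Q^\pm(s,a).\tag{2}$$

> **Algorithm 1 (GT).**
>
> 1. Set $m\equiv A$ and $p\equiv\eta/H$. The first *stage* opens in round 2.
> 2. At the end of each round $k$ of a stage, consider the windows formed by the last $n=1,2,4,\dots$ rounds that fit inside the stage. For each, solve (2) and run the following tests for all $s$ and $a$.
>    - **Lower.** The test succeeds if $Q^+(s,m(s))<V^-(s)$. Its update is $m(\tilde s)\leftarrow\min\{m(\tilde s),m(s)-1\}$, simultaneously for all $\tilde s\le s$.
>    - **Double.** The test succeeds if $a<m(s)$, $p(s,a)\le\frac1{2A}$ and $p(s,a)[V^+(s)-Q^-(s,a)]\le\eta$. Its update is $p(\tilde s,a)\leftarrow\max\{p(\tilde s,a),2p(s,a)\}$, simultaneously for all $\tilde s\le s$.
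> 3. If any test succeeds, apply the first successful one in a fixed order and close the stage. Round $k+1$ uses the old strategy and belongs to no stage. The new strategy and a new stage begin in round $k+2$.

Each round requires solving $O(\log K)$ finite MDPs. The delay in step 3 ensures that $\mu_k$ is known at the end of round $k-2$.

**Definition 3.** An agent's environment is *descending*, with parameters $(\kappa,\beta,v)$, if there exist

- a filtration $(\mathcal F_k)_{k\ge0}$ to which her samples are adapted;
- constants $q(s)\ge\kappa$;
- possibly random supermodular models $M_2\succeq\dots\succeq M_K$, and numbers $v_k\ge0$ with $\sum_kv_k\le v$,

such that the following holds for all $k\ge2$ and $(s,a)$. Given $\mathcal F_{k-2}$, round $k$ yields a sample at $(s,a)$ with probability $q(s)\mu_k(s,a)$. Given also that it does, the mean of $R$ and the tails of $s'$ are within $\beta+v_k$ of their values in $M_k$.

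**Proposition 1.**

*(i) Whatever the samples, every $\mu_k$ is monotone, $\mu_{k+1}\preceq\mu_k$, and there are at most $J=SA\log_2(H/\eta)$ stages.*

*(ii) In a descending environment, with probability at least $1-\delta/2$,*
$$\sum_{k=2}^KG(\mu_k,M_k)\le C(A\eta+H^2\beta)K .$$

Part (i) holds even for agents whose estimates are wrong. We use it to show that the population descends, and then apply part (ii) to each agent separately.

## 4 Independent Learning in an Infinite Population

We use the regeneration model of Lee et al. (2021), with the records of an agent kept across regenerations.

**Assumption 1.** All agents are in state $S$ in period 1. At the start of each later period, each agent is independently regenerated with probability $\zeta$, and she observes whether this happens. Moreover $\kappa=\zeta\min_s\psi(s)>0$.

After the regeneration step, the agent acts and sees her reward and next state, both drawn from $M(z_t)$. As usual, $z_t$ is the law of the state $s_t$ in which a representative agent acts.

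Each agent runs GT with one round per period, $K=T$ and $\beta=v=0$. When regenerated in period $t$, she adopts $\mu_t$ and records that period's transition as a sample. She records nothing else and keeps this strategy until her next regeneration. Let $\pi_t$ be the strategy she actually uses, with $\pi_1=\mu_1$. Set $\mu_t=\mu_T$ for $t>T$.

Exploitability treats the mean field as frozen. To allow for foresight, let $\mathcal E_t^{\rm path}(\mu)$ be defined in the same way for the time-varying MDP $M(z_t),M(z_{t+1}),\dots$. It is the largest discounted gain over $\mu$, from any state, of any history-dependent policy.

**Theorem 1.** *Consider any MFG-SC under Assumption 1, with all agents running GT as above. Let*
$$\alpha=H^3A\sqrt{\frac{S\iota^3}{\kappa T}} .$$
*Then $z_{t+1}\preceq z_t$ for all $t$, and $\sum_t\|z_{t+1}-z_t\|\le S$. For each agent, with probability at least $1-\delta$,*
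$$\sum_{t=1}^T\mathcal E(\pi_t,z_t)\le C\alpha T\qquad\text{and}\qquad\sum_{t=1}^T\mathcal E^{\rm path}_t(\pi_t)\le C\alpha T .$$

The second bound says that, on average over time, an agent has little reason to abandon the algorithm while learning is still under way.

Let $\bar\pi_t(s,a)=\mathbb P(a_t=a\mid s_t=s)$ be the aggregate strategy of the population.

**Corollary 1.** *In Theorem 1 take $T\ge2$ and $\delta=1/T$. Then $(\bar\pi_t,z_t)$ is an $\bar\epsilon_t$-MFE, where*
$$\frac1T\sum_{t=2}^T\bar\epsilon_t\le\frac{CH\alpha}{\kappa}.$$
*Hence $T=\tilde O(\bar\epsilon^{-2})$ suffices for an $\bar\epsilon$-MFE in most periods.*

**Remark 1 (The exponent is optimal).** Take one state, two actions and Bernoulli rewards that do not depend on $z$. This is an MFG-SC in which an independent learner faces a two-armed bandit. Every algorithm has expected regret $\Omega(\sqrt T)$ on some such bandit (Auer et al., 2002), and exploitability is $H$ times the expected one-period regret. The same example applies to Theorem 2.

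**Remark 2 (Some condition on the start is needed).** Let $S=3$, $r=0$ and $\zeta\le0.1$. Let the tails be independent of $(s,a)$:
$$F_2=0.6+0.2\cdot\mathbf 1\{z(3)\ge0.3\},\qquad F_3=0.2+0.2\cdot\mathbf 1\{z(2)+z(3)\ge0.7\}.$$
This is an MFG-SC. If all agents start in state 2, then $(F_2,F_3)$ alternates between $(0.6,0.4)$ and $(0.8,0.2)$. The population never approaches stationarity, whatever the agents do.

## 5 Independent Learning with $N$ Agents

Now let $z_t$ be the empirical distribution of $N\ge2$ agents. Given the current states and actions, their rewards and next states are drawn from $M(z_t)$, independently across agents. Initial states are arbitrary. We set $\zeta=0$, so any regeneration is part of $P$ and need not be observed.

**Assumption 2.**

(i) For some $L\ge1$, both $r(s,a,z)$ and $P(\cdot|s,a,z)$ are $L$-Lipschitz in $z$.

(ii) For some $\rho_1,\rho_2\ge0$ with $\rho=\rho_1+\rho_2<1$,
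$$\|P(\cdot|s,a,z)-P(\cdot|\tilde s,\tilde a,\tilde z)\|\le\rho_1\mathbf 1\{(s,a)\ne(\tilde s,\tilde a)\}+\rho_2\|z-\tilde z\| .$$

(iii) From any states and under any fixed strategies, a given agent visits a given state within $t_c$ periods with probability at least $1/2$.

Part (ii) follows from the stable-population assumption of Yardim et al. (2023). It does not involve rewards or best responses. Set
$$\ell=\lceil\log_2N\rceil\max\Big\{t_c,\Big\lceil\frac1{1-\rho}\Big\rceil\Big\},\qquad\nu=\sqrt{S/N}.$$

A round is a block of $\ell$ periods, and $T=K\ell$. Agent $i$ plays $\mu^i_k$ throughout round $k$, and $\pi^i_t$ denotes her strategy in period $t$. Her sample for state $s$ is the transition at her first visit to $s$ in the round. If there is no visit, she privately draws $a\sim\mu_k^i(s,\cdot)$ and records $(s,a,0,s)$. The parameters of GT are
$$\kappa=1,\qquad\beta=\frac{3L\ell\nu}{1-\rho},\qquad v=LS,\qquad\delta=\frac1{NK}.$$

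**Theorem 2.** *Consider an MFG-SC satisfying Assumption 2, with all $N$ agents running GT as above. Let*
$$\alpha_N=H^3SA\sqrt{\frac{L\ell\iota^3}{T}}+\frac{H^3L\ell}{1-\rho}\sqrt{\frac SN}.$$
*Then, for every agent $i$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(\pi^i_t,z_t)\le C\alpha_N,\qquad\frac1T\sum_{t=1}^{T-1}\mathbb E\|z_{t+1}-z_t\|\le C\alpha_N .$$

Small exploitability is compatible with a poor equilibrium, and downward trembles might push the population there. The next result rules this out.

**Theorem 3.** *In the setting of Theorem 2, suppose that $r$ is also non-decreasing in $z$. Let $(a^*,z^*)$ be an MFE in pure strategies, and let $\Delta\in(0,H]$ satisfy $g_{z^*}(s,a)\ge\Delta$ whenever $a<a^*(s)$. Put*
$$\omega=\frac{HL\alpha_N}{(1-\rho)\Delta}.$$
*If $\omega\le\Delta/36$, then for every agent $i$,*
$$\frac1T\sum_{t=1}^T\mathbb E\max_s\big[V_{z^*}(s)-V_{\pi^i_t,z_t}(s)\big]_+\le C\omega .$$

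The agents need not know $z^*$ or $\Delta$. The theorem applies to every strict equilibrium once $\alpha_N$ is small enough. In the example of Section 2, the agents obtain the value of the high-adoption equilibrium, up to a vanishing error.

## 6 Conclusions

Under either Assumption 1 or Assumption 2, strategic complementarities let independent agents approach equilibrium at the rate $T^{-1/2}$ of a single bandit learner. A finite population adds an error $\tilde O(N^{-1/2})$. The guarantees are averages over a known horizon, and we do not claim that their dependence on $S$, $A$, $H$ or $N$ is optimal. General lattices remain open, since the Lower update uses the total order on actions.

## Appendix A. Proofs of Results in Section 3

We repeatedly use summation by parts:
$$PV(s,a)=V(1)+\sum_{j\ge2}[V(j)-V(j-1)]\,F_j(s,a).\tag{3}$$

### A.1 Proof of Lemma 1

Let $M\succeq M'$ be supermodular, and run value iteration for both from zero. We show inductively that the iterates $V$, $V'$ and $V-V'$ are non-decreasing.

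By (3), $Q=r+\gamma PV$ is supermodular and non-decreasing in $s$, and so is $Q'$. Also
$$Q-Q'=(r-r')+\gamma(P-P')V+\gamma P'(V-V')$$
is non-decreasing in $(s,a)$. The next iterates $\max_aQ$ and $\max_aQ'$ are therefore non-decreasing.

For their difference, let $s<s'$. Let $a$ maximize $Q(s,\cdot)$ and let $a'$ maximize $Q'(s',\cdot)$. Then
$$Q(s',a\vee a')-Q(s,a)\ge Q(s',a')-Q(s,a\wedge a')\ge Q'(s',a')-Q'(s,a\wedge a').$$
Hence $\max Q(s',\cdot)-\max Q(s,\cdot)\ge\max Q'(s',\cdot)-\max Q'(s,\cdot)$, which completes the induction.

In the limit, $V_M$ is non-decreasing. Moreover, for $a'>a$, the difference $Q_M(s,a')-Q_M(s,a)$ is non-decreasing in $s$ and $M$. The claims about $a_M$, $u_M$ and $d_M$ follow. ∎

### A.2 Proof of Proposition 1(i)

The updates keep $m$ non-decreasing in $s$, keep $p$ non-increasing in $s$, and keep $p\le1/A$. Since $Q^-\le Q^+$, Lower cannot succeed when $m(s)=1$. So the strategy is well defined, and $\mu(s,m(s))\ge1/A$.

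The probability of an action at most $a$ is $\sum_{a'\le a}p(s,a')$ if $a<m(s)$, and is 1 otherwise. This is non-increasing in $s$, and no update reduces it. Both order claims follow.

Lower is applied at most $A-1$ times per state. Double is applied at most $\log_2(H/(\eta A))\le\log_2(H/\eta)-1$ times per pair $(s,a)$ with $a<A$. There are thus at most $S(A-1)\log_2(H/\eta)\le J-1$ updates. ∎

### A.3 Proof of Proposition 1(ii)

For a window $W=\{k_1,\dots,k_2\}$, let $M_W$ be the average of its models. The conditions in Section 2 are linear inequalities, so $M_W$ is supermodular and
$$M_{k_1}\succeq M_W\succeq M_{k_2}.$$

**Lemma 2.** *With probability at least $1-\delta/2$, the following holds for every window $W$ inside a stage. Let $n$ be its length and $\mu$ the strategy of the stage. For all $s$ and $a\le m(s)$, the empirical reward and tails at $(s,a)$ are within $b(s,a)/H$ of those of $M_W$. Moreover,*
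$$b(s,a)\le H\beta+\sqrt{\frac{w}{\mu(s,a)}},\qquad\text{where } w=\frac{400H^2\Lambda}{\kappa n}.$$

*Proof.* We use Freedman's (1975) inequality. A martingale sum with increments bounded by 1 and total conditional variance at most $\sigma^2$ exceeds $\sqrt{2\sigma^2\iota}+2\iota/3$ in absolute value with probability at most $2e^{-\iota}$.

Fix $(s,a)$ and a deterministic window of length $n$ starting at $k_1\ge2$. Let $I_k$ indicate a sample at $(s,a)$ in round $k$. Let $X_k$ be one of the $S+1$ observables $1$, $R$, and $\mathbf 1\{s'\ge j\}$ for $j\ge2$. Put
$$Z_k=\mathbf 1\{\mu_k=\mu_{k_1}\}\big(I_kX_k-\mathbb E[I_kX_k\mid\mathcal F_{k-2}]\big).$$
Because $\mu_k$ is $\mathcal F_{k-2}$-measurable, the even terms and the odd terms each form a martingale difference sequence. Each term is bounded by 1 and has conditional variance at most $q(s)\mu_{k_1}(s,a)$.

Let $y=nq(s)\mu_{k_1}(s,a)$. Apply Freedman's inequality to both sequences, conditionally on $\mathcal F_{k_1-2}$. Outside probability $4e^{-\iota}$,
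$$\Big|\sum_{k\in W}Z_k\Big|\le\xi:=\sqrt{2y\Lambda}+\Lambda .$$
There are at most $2S^2AK^2$ choices of pair, observable and window. The total failure probability is at most $\delta/2$.

Now let $W$ lie inside a stage, so that all the indicators $\mathbf 1\{\mu_k=\mu_{k_1}\}$ equal 1. Write $c=c(s,a)$. Taking $X=1$ gives $|c-y|\le\xi\le y/2+2\Lambda$, and therefore $c\ge y/2-2\Lambda$.

If $c<\Lambda$, then $b/H\ge1$ and the first claim is trivial. If $c\ge\Lambda$, then $y\le6c$ and $\xi\le4.5\sqrt{c\Lambda}$. Let $\tilde x\in[0,1]$ be the average over $W$ of $\mathbb E[X_k\mid\mathcal F_{k-2},I_k=1]$. Then
$$\Big|\sum_{k\in W}I_kX_k-c\tilde x\Big|\le\Big|\sum_{k\in W}I_kX_k-y\tilde x\Big|+|y-c|\le2\xi .$$
So the empirical mean is within $9\sqrt{\Lambda/c}$ of $\tilde x$. In turn, $\tilde x$ is within $\beta+v/n$ of the value in $M_W$, and $v/n\le\Lambda/c\le\sqrt{\Lambda/c}$. This proves the first claim.

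For the second, note that $c\ge y/4$ when $y\ge8\Lambda$. Hence in all cases
$$\min\{1,10\sqrt{\Lambda/c}\}\le20\sqrt{\Lambda/y}.$$
Now use $y\ge n\kappa\mu(s,a)$. ∎

For the rest of this section we work on the event of Lemma 2. Call $(m,p)$ *safe* for a supermodular model $M$ if
$$m(s)\ge a_M(s)\quad\text{and}\quad p(s,a)\,u_M(s,a)\le2\eta\qquad\text{for all }s,a .$$
By Lemma 1, a pair that is safe for $M$ is safe for every supermodular $M'\preceq M$. The initial pair is safe for every supermodular model, because $u_M\le H$.

**Lemma 3.** *On every window $W$ inside a stage, $Q^-\le Q_{M_W}\le Q^+$ for $a\le m(s)$. A pair produced at the end of round $k$ is safe for $M_k$.*

*Proof.* We use induction over stages. The current pair is the initial one or is safe for a model preceding the stage. So it is safe for $M_W$.

In particular, $V_{M_W}(s)=\max_{a\le m(s)}Q_{M_W}(s,a)$. The function $V_{M_W}$ is non-decreasing with values in $[0,H]$. By (3), Lemma 2 and $1+\gamma H=H$,
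$$\big|\hat r+\gamma\hat PV_{M_W}-Q_{M_W}\big|\le(1+\gamma H)\,b/H=b .$$
The operators in (2) are order-preserving contractions, so $Q^-\le Q_{M_W}\le Q^+$.

Suppose Lower succeeds at $s$. Then $m(s)$ is not optimal at $s$ in $M_W$. For $\tilde s\le s$ we get
$$a_{M_W}(\tilde s)\le a_{M_W}(s)\le m(s)-1 .$$
Suppose Double succeeds at $(s,a)$. For $\tilde s\le s$ we get
$$u_{M_W}(\tilde s,a)\le u_{M_W}(s,a)\le g_{M_W}(s,a)\le V^+(s)-Q^-(s,a)\le\eta/p(s,a).$$
In both cases the new pair is safe for $M_W$, and hence for $M_k\preceq M_W$. ∎

Rarely played actions have wide confidence intervals, which could spoil the value estimates at every state. The next lemma shows that any action doing so would pass the Double test.

**Lemma 4.** *Suppose that no test succeeds on a window $W$ of length $n$ inside a stage. Then, for all $s$,*
$$g_{M_W}(s,m(s))\le f(n):=C\Big(H^2\beta+H^2\sqrt{\frac{A\Lambda}{\kappa n}}+\frac{H^4\Lambda}{\kappa\eta n}\Big).$$

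*Proof.* Let $D=\max_s[V^+(s)-V^-(s)]$ be attained at $s_0$. Let $a_0$ maximize $Q^+(s_0,\cdot)$, and put $b_0=b(s_0,a_0)$. Then
$$D\le V^+(s_0)-Q^-(s_0,a_0)=Q^+(s_0,a_0)-Q^-(s_0,a_0)\le2b_0+\gamma D .$$
Consequently
$$D\le V^+(s_0)-Q^-(s_0,a_0)\le2Hb_0.\tag{4}$$

Let $x=\sqrt{w/\mu(s_0,a_0)}$, so that $b_0\le H\beta+x$. Suppose that $x>\max\{H\beta,\sqrt{2Aw}\}$. Then $b_0\le2x$ and $\mu(s_0,a_0)<1/(2A)$. Hence $a_0<m(s_0)$ and $p(s_0,a_0)=w/x^2$. Since Double fails, (4) gives
$$\eta<\frac{w}{x^2}\cdot4Hx,$$
that is, $x<4Hw/\eta$. So in every case
$$b_0\le B:=2H\beta+\sqrt{2Aw}+4Hw/\eta,\qquad D\le2HB .$$

For any $s$ we also have $b(s,m(s))\le B$, because $\mu(s,m(s))\ge1/A$. Since Lower fails, $V^-(s)\le Q^+(s,m(s))$. By Lemma 3,
$$g_{M_W}(s,m(s))\le V^+(s)-Q^-(s,m(s))\le D+(Q^+-Q^-)(s,m(s))\le D+2B+\gamma D\le4HB .$$
Substituting the value of $w$ proves the lemma. ∎

We now prove Proposition 1(ii). If $\eta=1/A$, the claim follows from $G\le1$. Otherwise $H/\eta\le\sqrt K$, so $J\le SA\iota$. The definition of $\eta$ then gives
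$$\frac{H^4\Lambda J\iota}{\kappa\eta}\le A\eta K.\tag{5}$$

Fix a stage. Let $k^*$ be its last round at which no test succeeds, if there is one. For a round $k\le k^*$ of the stage, put $j=k^*-k+1$. Let $W$ be the window ending at $k^*$ whose length is the largest power of two not exceeding $j$.

Then $M_k\succeq M_W$, and the current pair is safe for $M_k$. By Lemmas 1 and 4,
$$g_{M_k}(s,m(s))=d_{M_k}(s,m(s))\le d_{M_W}(s,m(s))\le g_{M_W}(s,m(s))\le f(j/2).$$
For $a<m(s)$ we have $g_{M_k}(s,a)\le u_{M_k}(s,a)+g_{M_k}(s,m(s))$. Averaging over the strategy and using safety,
$$G(\mu_k,M_k)\le2A\eta+f(j/2).$$

This covers all rounds from 2 to $K$, except those that close a stage and those that immediately follow. There are at most $2J$ exceptions. Sum over $j$ and over stages, using the Cauchy–Schwarz inequality and $1+\log K\le\iota$:
$$\sum_{k=2}^KG(\mu_k,M_k)\le2J+2A\eta K+C\Big(H^2\beta K+H^2\sqrt{\frac{A\Lambda JK}{\kappa}}+\frac{H^4\Lambda J\iota}{\kappa\eta}\Big).$$
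By (5), both $J$ and the last fraction are at most $A\eta K$. So is the square-root term, which is the geometric mean of $A\eta K$ and $H^4\Lambda J/(\kappa\eta)$. ∎

## Appendix B. Proofs of Results in Section 4

**Lemma 5.** *In an MFG-SC, let $\lambda\succeq\lambda'$ and $z\succeq z'$ be distributions, and let $\mu\succeq\mu'$ with $\mu$ monotone. Then $\lambda P_{\mu,z}\succeq\lambda'P_{\mu',z'}$. Also, every stochastically non-increasing sequence $(z_t)$ satisfies $\sum_t\|z_t-z_{t+1}\|\le S$.*

*Proof.* The function $s\mapsto\sum_a\mu(s,a)F_j(s,a,z)$ is non-decreasing. It dominates the corresponding function for $(\mu',z')$. Integrating gives the first claim.

For the second, total variation distance is at most the sum of the absolute differences of the tails. Each tail is a monotone sequence in $[0,1]$. ∎

### B.1 Proof of Theorem 1

*The population descends.* For $k\le t$, let
$$\Pi_{k,t}=\mathbb E\big[P_{\mu_k,z_k}P_{\mu_k,z_{k+1}}\cdots P_{\mu_k,z_{t-1}}\big].$$
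The regenerations in periods $k,\dots,t$ are independent of $\mu_k$. Conditioning on the last regeneration gives
$$z_t=\sum_{k=2}^t\zeta(1-\zeta)^{t-k}\,\psi\,\Pi_{k,t}+(1-\zeta)^{t-1}z_1\Pi_{1,t}.$$
The strategies $\mu_1=\mu_2$ are deterministic, and $z_2=\Phi(z_1,\mu_1)$. The same formula at time $t+1$ can therefore be written as
$$z_{t+1}=\sum_{k=2}^t\zeta(1-\zeta)^{t-k}\,\psi\,\Pi_{k+1,t+1}+(1-\zeta)^{t-1}z_2\Pi_{2,t+1}.$$

We have $z_1\succeq z_2$, since $z_1$ is the largest distribution. Suppose $z_1\succeq\dots\succeq z_t$. By Proposition 1(i), $\mu_k\succeq\mu_{k+1}$ on every sample path. Repeated use of Lemma 5 inside the expectations compares the two displays term by term. This gives $z_t\succeq z_{t+1}$. The bound on $\sum_t\|z_{t+1}-z_t\|$ follows from Lemma 5.

*Exploitability.* Let $\mathcal F_t$ be the agent's history through period $t$. Given $\mathcal F_{t-2}$, period $t\ge2$ yields a sample at $(s,a)$ with probability $\zeta\psi(s)\mu_t(s,a)$. That sample is drawn from the deterministic model $M(z_t)$. The environment is therefore descending with $\beta=v=0$.

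Note that $HA\eta\le\sqrt2\,\alpha$. If $\eta=1/A$, then $H\le\sqrt2\,\alpha$ and both bounds are trivial. Assume $\eta<1/A$.

Outside probability $Te^{-\iota}\le\delta/2$, every $\lceil\iota/\zeta\rceil$ consecutive periods in $\{2,\dots,T\}$ contain a regeneration. In that case $\pi_t\ne\mu_t$ in at most $J\iota/\zeta$ periods. By (5), this number is at most $A\eta T$. Together with Proposition 1(ii), we obtain with probability at least $1-\delta$ that
$$\sum_{t=1}^TH\,G(\pi_t,z_t)\le C\alpha T.\tag{6}$$
The first bound follows from (1).

*Foresight.* Fix $t$. Write $(r_t,P_t)=M(z_t)$ and $V=V_{z_t}$, and put
$$h_n=(r_t-r_{t+n})+\gamma(P_t-P_{t+n})V .$$
By telescoping, any policy started at $s$ in the time-varying MDP has value
$$V(s)-\mathbb E\sum_{n\ge0}\gamma^n\big[g_{z_t}+h_n\big](s_{t+n},a_{t+n}).$$
Since $g_{z_t}\ge0$ and $\mathcal E_t^{\rm path}\le H$, it follows that
$$\mathcal E^{\rm path}_t(\pi_t)\le H\,G(\pi_t,z_t)+\sum_{n\ge0}\gamma^n(\max h_n-\min h_n).$$

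Define
$$\phi_t=r_t(S,A)-r_t(1,1)+\sum_{j\ge2}F_j(S,A,z_t).$$
Because $M(z_t)\succeq M(z_{t+n})$, formula (3) gives $\max h_n-\min h_n\le H(\phi_t-\phi_{t+n})$. The sequence $\phi_t$ is non-increasing and lies in $[-1,S]$. Hence $\sum_t(\phi_t-\phi_{t+n})\le n(S+1)$.

The extra terms therefore sum over $t$ to at most
$$H(S+1)\sum_{n\ge0}n\gamma^n\le H^3(S+1)\le\alpha T,$$
where we used $\kappa\le1/S$ and $A\ge2$. Combining this with (6) completes the proof. ∎

### B.2 Proof of Corollary 1

We have $\Phi(z_t,\bar\pi_t)=z_{t+1}$, so the consistency errors sum to at most $S\le\alpha T$.

For $t\ge2$ we have $z_t(s)\ge\kappa$ and $\bar\pi_t(s,\cdot)=\mathbb E[\pi_t(s,\cdot)\mid s_t=s]$. By (1),
$$g_{\bar\pi_t,z_t}(s)=\mathbb E[g_{\pi_t,z_t}(s)\mid s_t=s]\le\mathbb E\,\mathcal E(\pi_t,z_t)/\kappa .$$
Using (1) again, $\mathcal E(\bar\pi_t,z_t)\le(H/\kappa)\,\mathbb E\,\mathcal E(\pi_t,z_t)$. By Theorem 1, the expectations sum to at most $C\alpha T+\delta HT$, and $\delta HT=H\le\alpha T$. ∎

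## Appendix C. Proofs of Results in Section 5

Subtracting Bellman equations and using Assumption 2(i) gives, for every strategy $\mu$,
$$\|Q_z-Q_{\tilde z}\|_\infty\le H^2L\|z-\tilde z\|,\qquad\|V_{\mu,z}-V_{\mu,\tilde z}\|_\infty\le H^2L\|z-\tilde z\|.\tag{7}$$

Let $\mathcal F_k$ be the history of all agents through round $k$, including the next states reached. The empirical path $z_t$ is not monotone, so we construct a monotone path close to it.

For $t>\ell$, start $N$ distributions $\lambda^i_0$ at the point mass on state $S$. For $0\le j<\ell$, put
$$\lambda^i_{j+1}=\lambda^i_j\,P_{\pi^i_{t-\ell+j},\,\bar\lambda_j},\qquad\text{where }\ \bar\lambda_j=\frac1N\sum_i\lambda^i_j .$$
Define $\hat z_t=\bar\lambda_\ell$.

**Lemma 6.** *On every sample path, $\hat z_{t+1}\preceq\hat z_t$. If $t$ lies in round $k\ge2$, then $\hat z_t$ is $\mathcal F_{k-2}$-measurable and*
$$\mathbb E\big[\|z_t-\hat z_t\|\mid\mathcal F_{k-2}\big]\le\frac{2\nu}{1-\rho}.$$

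*Proof.* Replacing $t$ by $t+1$ weakly lowers every strategy in the recursion and leaves its starting point unchanged. Lemma 5 gives the first claim.

The recursion uses only the strategies of rounds $k-1$ and $k$. These are $\mathcal F_{k-2}$-measurable, so we may condition on $\mathcal F_{k-2}$ and treat them as fixed.

We use the standard propagation-of-chaos coupling (Sznitman, 1991). Introduce $N$ independent auxiliary agents who start in state $S$ in period $t-\ell$. They use the same strategies as the real agents, but face the mean fields $\bar\lambda_j$. Their laws are $\lambda_j^i$. The expected distance of their empirical distribution from $\bar\lambda_j$ is at most
$$\tfrac12\sum_s\sqrt{\bar\lambda_j(s)/N}\le\nu .$$

Give each real agent the same action as her auxiliary copy whenever their states agree. Couple their next states maximally, independently across agents. Let $e_j$ be the expected fraction of disagreeing pairs after $j$ steps. Then $\mathbb E\|z_{t-\ell+j}-\bar\lambda_j\|\le e_j+\nu$, and Assumption 2(ii) gives
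$$e_{j+1}\le\rho_1e_j+\rho_2(e_j+\nu)\le\rho(e_j+\nu).$$
Since $e_0\le1$, we get $e_\ell+\nu\le\rho^\ell+\nu/(1-\rho)$. Finally $\rho^\ell\le1/N\le\nu$. ∎

### C.1 Proof of Theorem 2

For $k\ge2$, set
$$M_k=M(\hat z_{k\ell}),\qquad v_k=L\max_{t\text{ in round }k}\|\hat z_t-\hat z_{k\ell}\| .$$
By Lemmas 5 and 6, the models $M_k$ are non-increasing and $\sum_kv_k\le LS=v$.

Fix an agent, a round $k\ge2$ and a state $s$, and condition on $\mathcal F_{k-2}$. The recorded action has law $\mu_k(s,\cdot)$. It is independent of whether $s$ is visited, of the first visit time $\tau$, and of $z_\tau$. So Definition 3 holds with $q(s)=1$, once we bound the bias.

By Assumption 2(iii) and the Markov property, the probability of no visit is at most $1/N$. When there is a visit, the sample is drawn from $M(z_\tau)$. The conditional mean of each observable therefore differs from its value in $M_k$ by at most
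$$\frac1N+L\sum_{t\text{ in round }k}\mathbb E\big[\|z_t-\hat z_t\|\mid\mathcal F_{k-2}\big]+v_k\le\beta+v_k .$$
Thus each agent's environment is descending.

Since $\Lambda\le3LS\iota$, we have
$$HA\eta\le2\alpha_N,\qquad H^3\beta\le3\alpha_N,\qquad H\delta\le H/K\le\alpha_N .$$
Proposition 1(ii) and (1) give
$$\frac1K\sum_{k=2}^K\mathbb E\,\mathcal E(\mu^i_k,M_k)\le C\alpha_N.\tag{8}$$

We may assume $LS\le K$, since otherwise $\alpha_N\ge H$ and the theorem is trivial. By Lemma 6,
$$\frac{H^2L}{T}\sum_{k=2}^K\ \sum_{t\text{ in round }k}\mathbb E\|z_t-\hat z_{k\ell}\|\le\frac{2H^2L\nu}{1-\rho}+\frac{H^2LS}{K}\le C\alpha_N.\tag{9}$$

For $t$ in round $k\ge2$, inequality (7) gives
$$\mathcal E(\pi^i_t,z_t)\le\mathcal E(\mu^i_k,M_k)+2H^2L\|z_t-\hat z_{k\ell}\| .$$
Round 1 contributes at most $H/K\le\alpha_N$ to the average. The first claim now follows from (8) and (9).

By Lemmas 5 and 6, the average in the second claim is at most $(\ell+S)/T+4\nu/(1-\rho)\le C\alpha_N$. ∎

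### C.2 Proof of Theorem 3

Note that $\alpha_N\le\omega<H$, so $LS\le K$ and (9) is available. Let $\theta=4\eta/\Delta$. Then
$$A\theta\le\frac{8\alpha_N}{H\Delta}\le\frac{8\omega}{H^2}<1 .$$
Let $\mu'$ play each $a<a^*(s)$ with probability $\theta$, and play $a^*(s)$ otherwise. Let $z'$ be the result of $\ell$ iterations of $\lambda\mapsto\lambda P_{\mu',\lambda}$, starting from the point mass on state $S$.

*The distribution $z'$ is close to $z^*$.* Couple the state-action pairs drawn from $(\lambda,\mu')$ and $(z^*,a^*)$. They differ with probability at most $\|\lambda-z^*\|+A\theta$. Since $z^*=z^*P_{a^*,z^*}$, Assumption 2(ii) gives
$$\|\lambda P_{\mu',\lambda}-z^*\|\le\rho\|\lambda-z^*\|+A\theta .$$
Hence $\|z'-z^*\|\le1/N+A\theta/(1-\rho)$. By (7) and $H^2L/N\le\alpha_N\le\omega$,
$$\|Q_{z'}-Q_{z^*}\|_\infty\le9\omega\le\Delta/4.\tag{10}$$

It follows that $u_{z'}(s,a)\ge\Delta/2$ whenever $a<a^*(s)$. Any pair $(m,p)$ that is safe for $M(z')$ therefore has $m\ge a^*$, and $p(s,a)\le\theta$ for $a<a^*(s)$. Its strategy dominates $\mu'$.

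*The reference path stays above $z'$.* With probability at least $1-1/K$, the event of Lemma 2 holds for all $N$ agents. On this event we show by induction on $k$ that $\mu^i_k\succeq\mu'$ for all $i$.

Suppose this holds in all rounds before $k$. By Lemma 5, $\hat z_{j\ell}\succeq z'$, and so $M_j\succeq M(z')$, for $2\le j<k$. By Lemma 3, each agent's pair in round $k$ is the initial pair or is safe for one of these $M_j$. In either case it is safe for $M(z')$, so $\mu_k^i\succeq\mu'$. This completes the induction, and shows that $\hat z_{k\ell}\succeq z'$ for all $k\ge2$.

*Values.* Rewards and transitions increase with $z$, and $V_{z'}$ is non-decreasing. So the Bellman operator of $M_k$ maps $V_{z'}$ to a function at least as large. Iterating it and using (10),
$$V_{M_k}\ge V_{z'}\ge V_{z^*}-9\omega .$$
For $t$ in round $k\ge2$ and every $s$, inequality (7) now gives
$$V_{z^*}(s)-V_{\pi^i_t,z_t}(s)\le9\omega+\mathcal E(\mu^i_k,M_k)+H^2L\|z_t-\hat z_{k\ell}\| .$$
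Average over $t$ and apply (8) and (9). Round 1 and the failure event contribute at most $2H/K$. The total is at most $9\omega+C\alpha_N\le C\omega$. ∎
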